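# Combining Empirical Error Minimizers to Attain the Minimax Rate for Classification with Generalized Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns $M$-class classification in which every example carries its own vector of losses, a problem that Cannon, Fugate, Hush and Scovel (2003) formulated for choosing a document restoration technique. We determine its minimax estimation error for every function class, up to absolute constants. Let $V$ be the pseudo-dimension of the loss class and $e^*$ the optimal error. We give a procedure whose estimation error on $n$ examples is, with probability $1-\delta$, of order at most
$$\sqrt{\frac{e^*(V+\ln(1/\delta))}{n}}+\frac{V+\ln(1/\delta)}{n},$$
and we prove a matching lower bound for each class. There is no further logarithmic factor and no further dependence on $M$. The procedure makes polynomially many calls to an empirical error minimizer and combines the results by a signed vote. For linear machines on $\Re^d$ we show that $V$ has order $Md\ln M$, which replaces the term $M^2d\ln(Mn)$ in the original guarantee. We also show that no procedure returning a single linear machine attains this rate in general.

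## 1 Introduction

A scanned page can be cleaned in several ways before optical character recognition, and the best way depends on the page. A training page can be cleaned in every way and the results scored. It therefore supplies a whole vector of error rates rather than one correct label. The task is to learn a rule that selects a technique with small average error. The same problem is known as cost-sensitive classification with example-dependent costs, and as policy learning with full information.

Cannon, Fugate, Hush and Scovel (2003) approached it by empirical error minimization. Their main theorem (Theorem 6), together with their Theorem 5, shows that the `GMR` algorithm reaches an empirically optimal linear machine in the limit. Their Theorems 2 and 4 bound the estimation error of that machine. The learning guarantee formed by these theorems is the one we improve. We replace it by the best possible guarantee, and we show that this requires going beyond the machine that `GMR` returns.

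For binary labels the optimal rate can be reached by voting. With loss vectors, several labels may be good at once, so accurate classifiers need not agree and there may be no majority. Following the plurality can multiply the loss by $M$. Our main task is to construct a vote that avoids this.

## 2 Formulation of the Learning Problem

Let $\mathcal C=\{1,\dots,M\}$ with $M\ge2$, and let $P$ be a probability measure on $\mathcal X\times[0,1]^M$. The error of $f:\mathcal X\to\mathcal C$ is $e(f)=E[y^{f(x)}]$, where $y^a$ is the $a$-th component of $y$. For a class $\mathcal F$ put $e^*=\inf_{f\in\mathcal F}e(f)$. A learning procedure receives $n$ i.i.d. examples and returns a function $h:\mathcal X\to\mathcal C$, not necessarily in $\mathcal F$. Its *estimation error* is $e(h)-e^*$. Procedures may use random numbers, and our probabilities include them.

A *randomized classifier* $p$ maps each $x$ to a probability vector and has error $e(p)=E[p(x)\cdot y]$. We make the customary measurability assumptions. We write $I(\cdot)$ for an indicator and $c,c_0,c_1,\dots$ for positive absolute constants, where $c$ may change between occurrences. Finally, set
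$$\psi(a,\gamma)=\sqrt{a\gamma}+\gamma .$$

**Definition 1.** A *probe* is a pair $(x,A)$ with $x\in\mathcal X$ and $A\subseteq\mathcal C$. The *answer* of $f$ to this probe is $I(f(x)\in A)$. Let $V$ be the largest number of probes on which $\mathcal F$ gives every possible pattern of answers. Different probes may share the same $x$.

Thresholding a loss vector produces a set $A$, and every set arises in this way. Hence $V$ is the pseudo-dimension (Pollard, 1990) of the loss class $\{(x,y)\mapsto y^{f(x)}:f\in\mathcal F\}$. We assume $1\le V<\infty$. By Sauer's lemma there are at most $(3m/V)^V$ patterns of answers on $m\ge V$ probes.

Let $S(\mathcal F,n)$ be the largest number of labelings that $\mathcal F$ induces on $n$ points. The bound of Cannon *et al.* (2003) for empirical error minimization has order
$$\psi\Big(e^*,\frac{\ln S(\mathcal F,2n)+\ln(1/\delta)}{n}\Big).\tag{1}$$
For $n\ge V$, the relative deviation bounds of Li, Long and Srinivasan (2001) replace $\ln S(\mathcal F,2n)$ by $V\ln(2/\max\{e^*,V/n\})$. To our knowledge this is the best earlier bound in terms of $V$ for general loss vectors. We prove that for every class the minimax estimation error has order
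$$\psi\Big(e^*,\frac{V+\ln(1/\delta)}{n}\Big).\tag{2}$$

For binary zero-one loss, (2) was obtained by Hanneke (2016) when $e^*=0$, by Hanneke, Larsen and Zhivotovskiy (2024) for most values of $e^*$, and by Mathiasen, Qian and Zhivotovskiy (2026) for all values. For multiclass zero-one loss, Pabbaraju (2026) settled the case $e^*=0$, and Li, Han, Jiang and Gao (2026) settled the general case up to logarithms. Those results allow only loss vectors with a single correct label. Gao and Qian (2026) prove a leave-one-out bound of the shape (2) for bounded losses, with the logarithm of the size of a finite class in place of $V$.

Section 3 proves the lower bound, evaluates $V$ for linear machines, and shows that a single linear machine falls short of (2). Section 4 develops a procedure that attains (2), ending with our main theorem, Theorem 3.

## 3 Performance Bounds

### 3.1 A Lower Bound for Every Class

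The following bound uses the standard hypercube argument (see Devroye & Lugosi, 1995), with probes in place of points.

**Theorem 1.** *Let $0\le\tau\le1/4$ and $0<\delta<1/16$. For every $\mathcal F$, every $n\ge1$ and every learning procedure there is a $P$ with $e^*=\tau$ such that, with probability greater than $\delta$,*
$$e(h)-e^*\ge\frac1{256}\,\psi\Big(\tau,\min\Big\{1,\frac{V+\ln(1/\delta)}n\Big\}\Big).$$

*Proof.* Put
$$\gamma=\tfrac18\min\{1,\max\{V,\ln(1/\delta)\}/n\},\qquad \Delta=2\sqrt{\tau\gamma}+\gamma .$$
Then $2\tau+\Delta<1$. It suffices to force an estimation error of at least $\Delta/16$.

Let $v=V$ if $V\ge\ln(1/\delta)$ and $v=1$ otherwise, and take $v$ shattered probes $(x_i,A_i)$. For a bit $b$, let $z_{ib}$ be the example at $x_i$ that charges label $a$ the loss 1 if $I(a\in A_i)\ne b$ and 0 otherwise. For $\theta\in\{0,1\}^v$, let $P_\theta$ give $z_{ib}$ mass $(\tau+\Delta)/v$ when $b=\theta_i$ and mass $\tau/v$ otherwise. The remaining mass goes to $(x_1,0)$. We may reveal $(i,b)$ with each example, since this only helps the procedure.

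Under $P_\theta$ we have $e(h)=\tau+\Delta w$, where $w$ is the fraction of indices $i$ at which the answer of $h$ differs from $\theta_i$. By shattering, $e^*=\tau$.

Since $\tau+\Delta=(\sqrt\tau+\sqrt\gamma)^2$, two measures whose indices differ in one bit have Hellinger affinity $1-\gamma/v$. By Le Cam's inequality, the two error probabilities of any test between them on $n$ examples sum to at least $\frac12(1-\gamma/v)^{2n}$. Averaging over $i$ and $\theta$ gives a $\theta$ with
$$E[w]\ge\tfrac14(1-\gamma/v)^{2n}.$$
If $V\ge\ln(1/\delta)$ this is at least $3/16$, so $w\ge1/16$ with probability at least $1/8$. Otherwise $w\in\{0,1\}$, and $w=1$ with probability at least $\frac14\exp(-4n\gamma)\ge\sqrt\delta/4>\delta$. ♦

### 3.2 Linear Machines

A *linear machine* on $\Re^d$, $d\ge1$, has weights $w_1,\dots,w_M\in\Re^{d+1}$. It assigns to $x$ the largest label $a$ that maximizes $w_a\cdot(1,x)$. The next lemma compares $V$ with the quantities used by Cannon *et al.* (2003) and evaluates it for this class. Its upper bounds are standard counting arguments (compare Daniely, Sabato, & Shalev-Shwartz, 2012).

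**Lemma 1.**

1. *For every class, $\min\{V,2n\}\le\log_2S(\mathcal F,2n)$.*
2. *If $\mathcal F$ has Natarajan dimension $N$, then $V\le8N\log_2M$.*
3. *For linear machines, $cMd\ln M\le V\le8M(d+1)\log_2M$.*

*Proof.* See Appendix A. ♦

By part 1, the rate (2) is never worse than (1) in order whenever (1) is nontrivial. The next theorem shows that the improvement cannot come from a better analysis of `GMR`, or from a better choice among empirical minimizers. Its proof combines a planar construction with the coupon collector argument of Bousquet, Hanneke, Moran and Zhivotovskiy (2020).

**Theorem 2.** *Let $\mathcal F$ be the linear machines with $M=3$ and $d=2$. For all sufficiently large $n$ and every procedure whose output belongs to $\mathcal F$, there is a $P$ with $e^*=0$ such that $e(h)\ge(\ln n)/(3n)$ with probability at least $1/2$.*

*Proof.* See Appendix A. ♦

For this class and any fixed $\delta$, the rate (2) at $e^*=0$ is $O(1/n)$.

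## 4 Algorithms with Optimal Estimation Error

We access $\mathcal F$ through a deterministic routine `ERM`. Given a finite list of examples, it returns a member of $\mathcal F$ with least total loss. Ties may be broken in any fixed way. Throughout this section $V$ may be replaced by any larger integer.

The plan is to improve an arbitrary randomized classifier $p$. We run `ERM` on random subsamples and let each result cast a vote that may have negative entries. We keep the positive part of the average vote and give the unused probability to $p$. The negative entries remove the logarithm from the estimation error. They are chosen so that little probability goes unused where $p$ is costly. Repeating this step attains (2).

We use the following standard inequalities several times.

**Lemma 2.** *Let $\ell_1,\dots,\ell_k\in[0,1]$ be adapted to a filtration, and let $r_t$ be the conditional mean of $\ell_t$ given the past. Fix $0<\eta\le1$ and $D>0$. Each of the inequalities*
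$$\sum_t\ell_t\le\exp(\eta)\sum_tr_t+\frac D\eta,\qquad \sum_tr_t\le\exp(\eta)\Big(\sum_t\ell_t+\frac D\eta\Big)$$
*holds with probability at least $1-\exp(-D)$.*

*Proof.* By convexity, the conditional mean of $\exp(\theta\ell_t)$ is at most $\exp((\exp(\theta)-1)r_t)$. Iterate with $\theta=\pm\eta$ and apply Markov's inequality. Then use $\exp(\eta)-1\le\eta\exp(\eta)$ and $1-\exp(-\eta)\ge\eta\exp(-\eta)$. ♦

For $a\ge0$ and $\eta=\sqrt{D/(ka+D)}$ we have $\exp(3\eta)\le1+20\eta\le21$. Also, both $\eta a$ and $D/(\eta k)$ are at most $\psi(a,D/k)$. Therefore
$$\exp(3\eta)\Big(a+\frac{4D}{\eta k}\Big)\le a+104\,\psi(a,D/k).\tag{3}$$

### 4.1 Signed Votes

Fix a list of $m\ge V$ probes. Let $J$ be the largest integer with $4^JV\le m$, and put $\lambda_j=2^{j-J}$ for $0\le j\le J$.

Given $f\in\mathcal F$, turn each probe $(x,A)$ into an example at $x$ that charges label $a$ the loss 1 if $I(a\in A)\ne I(f(x)\in A)$ and 0 otherwise. Let $g_j=g_j[f]$ be the output of `ERM` on the first $4^jV$ of these examples. Two properties follow.

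- Since $f$ has zero loss on these examples, $g_j$ gives the same answers as $f$ to the first $4^jV$ probes.
- The tuple $(g_0,\dots,g_j)$ is determined by those answers, so it takes at most $(3\cdot4^j)^V$ values as $f$ ranges over $\mathcal F$.

**Definition 2.** Let $\nu_j(x)=I\big(g_j(x)\notin\{g_0(x),\dots,g_{j-1}(x)\}\big)$, and let $\mathbf 1_a$ be the $a$-th coordinate vector of $\Re^M$. The *signed vote* of $f$ and its *deficit* are
$$\kappa_f(x)=\sum_{j=0}^J\nu_j(x)\big(I(f(x)=g_j(x))-\lambda_j\big)\mathbf 1_{g_j(x)},\qquad \mu_f(x)=1-\sum_a\kappa_f^a(x).$$

Thus $f$ votes for its own label if that label is on the list $g_0(x),\dots,g_J(x)$. Every listed label is then charged a price that grows with the level at which it first appears. Componentwise $\kappa_f(x)\le\mathbf 1_{f(x)}$, and $\|\kappa_f(x)\|_1\le3$.

Successively finer approximations are the basis of chaining (Dudley, 1978). Lists of candidate labels are used by Brukhim *et al.* (2022) and Cohen *et al.* (2025). Here the chain becomes part of the classifier through its prices. We first show that the deficit is small.

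**Lemma 3.** *Suppose the probes are i.i.d., with $x$ drawn from a measure $Q$ and $A$ an independent uniformly random subset of $\mathcal C$. For $D\ge V$, with probability at least $1-\exp(-D)$,*
$$\sup_{f\in\mathcal F}E_Q[\mu_f(x)]\le524\sqrt{D/m}.$$

*Proof.* We use the $\epsilon$-net theorem (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). For a class of sets with growth function $\Pi$ and for $l\ge8/\epsilon$, the probability that $l$ i.i.d. points all miss some set of measure greater than $\epsilon$ is at most $2\Pi(2l)2^{-\epsilon l/2}$.

Apply it to the sets of probes on which two members $f,g$ of $\mathcal F$ answer differently. Such a set has measure $Q(f\ne g)/2$. Put $\rho=D/V\ge1$, and take $l=4^jV$ and $\epsilon=16(j+\rho)4^{-j}$. The failure probability is at most
$$2(6\cdot4^j)^{2V}2^{-8jV-8D}\le(9/32)^D16^{-j}.$$
The sum over $j\ge0$ is at most $\exp(-D)$. Outside this event, for all $f$ and $j$,
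$$Q(f\ne g_j[f])\le\epsilon_j:=\min\{1,\,32(j+\rho)4^{-j}\}.$$

Write $d_j=I(f(x)\ne g_j(x))$. If $f(x)$ is not on the list then $d_J=1$. For $j\ge1$ we have $\nu_j\le d_j+d_{j-1}$. Since $\lambda_J=1$,
$$\mu_f\le d_J+\lambda_0+\sum_{j=1}^J\lambda_j(d_j+d_{j-1})\le\lambda_0\Big(1+3\sum_{j=0}^J2^jd_j\Big).$$
Moreover
$$\sum_{j\ge0}2^j\epsilon_j\le32\sum_{j\ge0}j2^{-j}+\sum_{j\ge0}\min\{2^j,32\rho2^{-j}\}\le64+4\sqrt{32\rho}\le87\sqrt\rho .$$
Hence $E_Q[\mu_f]\le262\lambda_0\sqrt\rho$. The claim follows because $\lambda_0<2\sqrt{V/m}$. ♦

The next lemma is the central estimate. Its bound depends on neither the number of points nor $M$. The prices act as an offset in the sense of Liang, Rakhlin and Sridharan (2015).

**Lemma 4.** *Fix the probes, a finite index set $K$, points $x_i\in\mathcal X$ and vectors $v_i\in[0,1]^M$ for $i\in K$. If $T$ is a uniformly random subset of $K$, then*
$$E\sup_{f\in\mathcal F}\Big[\sum_{i\in K\setminus T}\kappa_f(x_i)\cdot v_i-\sum_{i\in T}v_i^{f(x_i)}\Big]\le c_1\sqrt{Vm}.$$

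*Proof.* Let $\sigma_i=-1$ for $i\in T$ and $\sigma_i=1$ otherwise. These are independent uniform signs. For a given $f$ put
$$b_{ji}=\nu_j(x_i)\,v_i^{g_j(x_i)},\qquad\alpha_{ji}=I(f(x_i)=g_j(x_i)),\qquad B_j=\sum_ib_{ji}.$$
For each $i$, at most one $j$ has $\nu_j(x_i)\alpha_{ji}=1$. Hence $v_i^{f(x_i)}\ge\sum_jb_{ji}\alpha_{ji}$. Since $I(i\notin T)=(1+\sigma_i)/2$, the bracket in the lemma is at most
$$\sum_{j=0}^J\Big[\sum_i\sigma_ib_{ji}\Big(\alpha_{ji}-\frac{\lambda_j}2\Big)-\frac{\lambda_j}2B_j\Big].\tag{4}$$

Fix $j$ and one possible value of the tuple $(g_0,\dots,g_j)$. This fixes the numbers $b_{ji}$. Let
$$W=\max_{f\in\mathcal F}\sum_i\sigma_ib_{ji}\Big(I(f(x_i)=g_j(x_i))-\frac{\lambda_j}2\Big).$$
The indicators are answers to the probes $(x_i,\{g_j(x_i)\})$, so they form a set of binary vectors of VC dimension at most $V$. For any such set and any real weights $b_i$, Dudley's entropy integral gives
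$$E\max_\alpha\sum_i\sigma_ib_i\alpha_i\le c_0\Big(V\sum_ib_i^2\Big)^{1/2}$$
(van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Since $b_{ji}^2\le b_{ji}$, we get $E[W]\le c_0\sqrt{VB_j}$.

Changing $\sigma_i$ changes $W$ by at most $2b_{ji}$. The exponential form of the bounded differences inequality (McDiarmid, 1989) therefore gives $E\exp(\theta(W-E[W]))\le\exp(\theta^2B_j/2)$. With $\theta=\lambda_j/2$,
$$\frac1\theta\ln E\exp\Big(\theta\Big(W-\frac{\lambda_j}2B_j\Big)\Big)\le c_0\sqrt{VB_j}-\frac{\lambda_j}4B_j\le\frac{c_0^2V}{\lambda_j}.$$

Now sum these exponential moments over the at most $(3\cdot4^j)^V$ tuples and apply Jensen's inequality. The expected supremum of the $j$-th term of (4) is at most $V(2\ln(3\cdot4^j)+c_0^2)/\lambda_j$. The sum over $j$ is at most $(10+2c_0^2)2^JV$, and $2^JV\le\sqrt{Vm}$. ♦

A signed vote is not a probability vector, and taking the positive part of a single vote would discard its prices. We therefore average first. Given examples $(x_i,y_i)$, let $f_T$ be the output of `ERM` on those indexed by $T$, listed by increasing index. Define
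$$s_K(x)=2^{-|K|}\sum_{T\subseteq K}\kappa_{f_T}(x),$$
and let $s_+$ denote the componentwise positive part of a vector $s$. Any average $s$ of signed votes at a point is dominated by a probability vector, so $\|s_+\|_1\le1$.

The comparison between a random half and its complement in the next proof follows Lemma 2.1 of Mathiasen *et al.* (2026).

**Lemma 5.** *For any probes, any examples indexed by $K$, and any $f\in\mathcal F$,*
$$\sum_{i\in K}s_{K\setminus\{i\}}(x_i)_+\cdot y_i\le\sum_{i\in K}y_i^{f(x_i)}+2c_1\sqrt{Vm}.$$

*Proof.* Put $v_i^a=y_i^a\,I(s^a_{K\setminus\{i\}}(x_i)>0)$. These vectors depend on all the examples, but they are fixed before a uniformly random $T\subseteq K$ is drawn. Conditional on $i\notin T$, the set $T$ is a uniformly random subset of $K\setminus\{i\}$. So the left side equals
$$\sum_{i\in K}s_{K\setminus\{i\}}(x_i)\cdot v_i=2E\sum_{i\in K\setminus T}\kappa_{f_T}(x_i)\cdot v_i\le2E\sum_{i\in T}v_i^{f_T(x_i)}+2c_1\sqrt{Vm},$$
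where the inequality is Lemma 4. Since $v_i\le y_i$ and $f_T$ minimizes the loss on $T$,
$$2E\sum_{i\in T}v_i^{f_T(x_i)}\le2E\sum_{i\in T}y_i^{f(x_i)}=\sum_{i\in K}y_i^{f(x_i)}.\qquad ♦$$

### 4.2 The Improve Algorithm

Algorithm 1 draws its probes where the given classifier $p$ is costly, and then averages signed votes over subsamples. Averaging over subsamples is a form of bagging, whose optimality for realizable binary classification is due to Larsen (2023).

The passage from a leave-one-out bound to a high probability bound, through nested samples and two martingales, is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). It is adapted to the agnostic case by Mathiasen *et al.* (2026) and combined with bagging by Montasser (2026).

---

**Algorithm 1** `Improve`

`INPUTS`: a randomized classifier $p$ and $3k$ examples

{Draw the probes.}

1. For each of the first $k$ examples $(x,y)$, with probability $p(x)\cdot y$ create a probe $(x,A)$ with $A\subseteq\mathcal C$ uniformly random. Let $m$ be the number of probes. If $m<V$, return $p$.

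{Collect the votes.}

2. Index the other examples by $1,\dots,2k$. Draw a uniformly random permutation $\pi$ of these indices and put $K_t=\{\pi(1),\dots,\pi(t)\}$.
3. Repeat $B=Mk^2$ times independently: draw $t$ uniformly from $\{k,\dots,2k-1\}$, draw $T$ uniformly from the subsets of $K_t$, and compute $f_T$ and $g_0[f_T],\dots,g_J[f_T]$. Let $\hat s$ be the average of the $B$ signed votes $\kappa_{f_T}$.

{Give the unused probability to $p$.}

4. Return $p'(x)=\hat s(x)_++\big(1-\|\hat s(x)_+\|_1\big)\,p(x)$.

---

**Lemma 6.** *Fix $p$ and $D\ge V$. On i.i.d. examples, with probability at least $1-7\exp(-D)$, the output $p'$ of `Improve` satisfies*
$$e(p')\le e^*+c_2\,\psi\big(e^*+e(p),\,D/k\big).$$

*Proof.* We discard seven events, each of probability at most $\exp(-D)$.

*The number of probes.* The count $m$ is binomial with mean $ke(p)$. By Lemma 2 with $\eta=1$, outside two events,
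$$ke(p)\le3(m+D),\qquad m\le3ke(p)+D.\tag{5}$$
If $m<V$, then $e(p')=e(p)\le6D/k$ and we are done. Assume from now on that $m\ge V$.

*The unused probability.* Given $m$, the probes are i.i.d. as in Lemma 3, with
$$Q(H)=E[I(x\in H)\,p(x)\cdot y]/e(p).$$
The quantity $1-\|\hat s(x)_+\|_1$ is at most 1. It is also at most the average deficit of the $B$ votes. Lemma 3 holds for all $f$ at once, so outside a third event the second term of $p'$ contributes an error of
$$e(p)\,E_Q\big[1-\|\hat s(x)_+\|_1\big]\le524\,e(p)\sqrt{\frac{2D}{m+D}}\le524\sqrt{\frac{6e(p)D}k}.\tag{6}$$
The last step uses (5).

*The exact average.* Condition on the probes. Fix $f\in\mathcal F$ with $e(f)\le e^*+D/k$, and put $\eta=\sqrt{D/(ke(f)+D)}$. For $k<t\le2k$ define
$$\ell_t=s_{K_{t-1}}(x_{\pi(t)})_+\cdot y_{\pi(t)}\in[0,1],\qquad r_t=E_{(x,y)\sim P}\big[s_{K_{t-1}}(x)_+\cdot y\big].$$
Given $\pi$, reveal the examples in the order $\pi(1),\pi(2),\dots$. Then $r_t$ is the conditional mean of $\ell_t$. By Lemma 2, outside a fourth event,
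$$\sum_tr_t\le\exp(\eta)\Big(\sum_t\ell_t+D/\eta\Big).$$

Next condition on the examples instead, and reveal $\pi(2k),\pi(2k-1),\dots$. Just before $\pi(t)$ is revealed, the set $K_t$ is known and $\pi(t)$ is uniform on it. Once it is revealed, $\ell_t$ is known. By Lemma 5 the conditional mean of $\ell_t$ is at most
$$\frac1t\Big(\sum_{i\in K_t}y_i^{f(x_i)}+2c_1\sqrt{Vm}\Big).$$
Since $\sum_{t=k+1}^{2k}1/t\le1$, Lemma 2 shows that outside a fifth event
$$\sum_t\ell_t\le\exp(\eta)\big(Y+2c_1\sqrt{Vm}\big)+D/\eta,\qquad\text{where } Y=\sum_{t=k+1}^{2k}\frac1t\sum_{i\in K_t}y_i^{f(x_i)}.$$

Given $\pi$, the quantity $Y$ is a sum of the independent losses $y_i^{f(x_i)}$ with weights in $[0,1]$ that add to $k$. Outside a sixth event, $Y\le\exp(\eta)ke(f)+D/\eta$.

Let $s=\frac1k\sum_{t=k}^{2k-1}s_{K_t}$. The positive part is convex and $y\ge0$, so the three bounds give
$$E[s(x)_+\cdot y]\le\frac1k\sum_tr_t\le\exp(3\eta)\Big(e(f)+\frac{3D}{\eta k}+\frac{2c_1\sqrt{Vm}}k\Big).$$
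By (5), $\sqrt{Vm}/k\le\psi(3e(p),D/k)$. Together with (3) this yields
$$E[s(x)_+\cdot y]\le e^*+c\,\psi\big(e^*+e(p),D/k\big).\tag{7}$$

*The sampled average.* Given the probes, the examples and $\pi$, the $B$ votes are i.i.d. with mean $s$. Let $G=E_x\|\hat s(x)-s(x)\|_1$. Each vote has Euclidean norm at most 3, so $E[G]\le3\sqrt{M/B}=3/k$. Replacing one vote changes $G$ by at most $6/B$. By the bounded differences inequality, outside a seventh event,
$$G\le3/k+\sqrt{18D/B}\le6D/k.$$
Finally $E[\hat s(x)_+\cdot y]\le E[s(x)_+\cdot y]+G$. Combining this with (6) and (7) proves the lemma. ♦

### 4.3 The Iterated Signed Vote Algorithm

It remains to iterate `Improve` and to convert its output to an ordinary function. For $u\in(0,1]$ let
$$h_u(x)=\min\{a:\ p^1(x)+\dots+p^a(x)\ge u\}.$$
Then $\int_0^1y^{h_u(x)}du=p(x)\cdot y$. For $M=2$ this is the thresholding used by Mathiasen *et al.* (2026). For larger $M$ the loss is not monotone in $u$, and we draw $u$ at random instead of minimizing over it.

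Given $k$ examples, put
$$Y(u)=\sum_iy_i^{h_u(x_i)},\qquad\bar Y=\int_0^1Y(u)\,du,\qquad\beta=2\sqrt{\bar Y+1}.$$
The routine `Round` draws $U$ from the density proportional to $(\bar Y+\beta-Y(u))_+$ and returns $h_U$. This density is piecewise constant with at most $kM$ pieces.

**Lemma 7.** *Fix $p$ and $D\ge1$. On i.i.d. examples, with probability at least $1-3\exp(-D)$,*
$$e(h_U)\le e(p)+104\,\psi(e(p),D/k).$$

*Proof.* See Appendix A. ♦

---

**Algorithm 2** `ISV`: Iterated Signed Vote

`INPUTS`: $V$ and $n\ge8$ examples

1. Put $k_r=\lfloor n/2^{r+3}\rfloor$, and let $R$ be the largest $r$ with $k_r\ge1$. Let $p_{R+1}$ be any fixed classifier.
2. For $r=R,R-1,\dots,0$, let $p_r$ be the output of `Improve` on $p_{r+1}$ and $3k_r$ unused examples.
3. Return the output of `Round` on $p_0$ and $k_0$ unused examples.

---

The algorithm uses at most $7n/8$ examples, and it is given neither $e^*$ nor $\delta$. For $n<8$ we let it return any fixed function. Our main theorem follows.

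**Theorem 3.** *There is an absolute constant $c_3$ with the following property. For every $M$, every class $\mathcal F$ with $1\le V<\infty$, every $P$, every $n\ge1$ and every $\delta\in(0,1)$, the function $h:\mathcal X\to\mathcal C$ returned by `ISV` satisfies, with probability at least $1-\delta$,*
$$e(h)\le e^*+c_3\left(\sqrt{\frac{e^*\,(V+\ln(1/\delta))}n}+\frac{V+\ln(1/\delta)}n\right).$$
*The algorithm makes $O(Mn^2\ln n)$ calls to `ERM`, each on at most $n$ examples.*

*Proof.* The bound is trivial for $n<8$, so let $n\ge8$. Put $D=V+\ln(15/\delta)\ge2$ and $\gamma=D/n$.

Apply Lemma 6 at stage $r$, conditionally on the earlier stages, with $D+r$ in place of $D$. Apply Lemma 7 to the last step. The total failure probability is at most
$$\exp(-D)\Big(3+7\sum_{r\ge0}\exp(-r)\Big)\le15\exp(-D)\le\delta .$$

Since $k_r\ge n/2^{r+4}$ and $1+r/D\le(3/2)^r$, we have $(D+r)/k_r\le16\cdot3^r\gamma$. Write $\varepsilon_r=\max\{0,e(p_r)-e^*\}$. Lemma 6 and the inequality between arithmetic and geometric means give
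$$\varepsilon_r\le c_2\,\psi\big(2e^*+\varepsilon_{r+1},\,16\cdot3^r\gamma\big)\le\frac{\varepsilon_{r+1}}6+c\,3^r\psi(e^*,\gamma).$$
Unrolling this recursion from $\varepsilon_{R+1}\le1$ yields
$$\varepsilon_0\le6^{-(R+1)}+2c\,\psi(e^*,\gamma).$$
Because $k_{R+1}=0$, the first term is at most $8/n\le8\gamma$. Thus $e(p_0)\le e^*+c\,\psi(e^*,\gamma)$, and in particular $e(p_0)\le c(e^*+\gamma)$. Lemma 7 with $k_0\ge n/16$ now gives $e(h)\le e^*+c\,\psi(e^*,\gamma)$. The stated bound follows from $D\le4(V+\ln(1/\delta))$.

Stage $r$ makes at most $Mk_r^2(2+\log_4k_r)$ calls to `ERM`, and summing over $r$ gives the count. ♦

Theorems 1 and 3 establish (2) for each class separately, whenever $e^*\le1/4$, $\delta<1/16$ and $n\ge V+\ln(1/\delta)$. By Lemma 1, the upper bound also holds with $N\ln M$ in place of $V$ for every class of Natarajan dimension $N$. For the class studied by Cannon *et al.* (2003) we obtain the following.

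**Corollary 1.** *For linear machines with $M\ge2$ and $d\ge1$, there is a procedure that halts after $(nM)^{O(Md)}$ real operations and, with probability at least $1-\delta$, has estimation error at most*
$$c\left(\sqrt{\frac{e^*\,(Md\ln M+\ln(1/\delta))}n}+\frac{Md\ln M+\ln(1/\delta)}n\right).$$
*For $e^*\le1/4$, $\delta<1/16$ and $n\ge Md\ln M+\ln(1/\delta)$, no procedure improves this by more than a constant factor.*

*Proof.* The two bounds follow from Theorems 1 and 3 and Lemma 1. For the running time we implement `ERM` by a standard enumeration.

On $t$ examples, write the comparisons $(w_a-w_b)\cdot(1,x_i)$ as $\omega\cdot z_{iab}$, where $\omega=(w_1,\dots,w_M)\in\Re^q$ and $q=M(d+1)$. Adding small offsets that increase with the label removes all ties without changing any label (Cannon *et al.*, 2003, Lemma 5). After rescaling, some empirical minimizer therefore lies in a polyhedron $\{\omega:\omega\cdot z\ge1\text{ for all }z\in Z^+\}$, where $Z^+$ contains one vector from each pair $z_{iab},z_{iba}$.

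All points of this polyhedron give the same labels. Its point of least norm lies in the span of the active constraints. That point is thus the least norm solution of at most $q$ equations $\omega\cdot z=1$. Trying the at most $(tM^2+1)^q$ such systems in a fixed order implements `ERM`. ♦

The gain over the original guarantee is statistical. The optimization problem solved by `ERM` remains NP-hard when the dimension is part of the input, and we have made no attempt to reduce the constants.

## Appendix A: Proofs

*Proof of Lemma 1.* Any $k$ shattered probes involve at most $k$ points, and $\mathcal F$ induces at least $2^k$ labelings on these points. This proves part 1.

For the upper bounds we use the implication
$$V\ge q\ \text{ and }\ 2^V\le(3VM^2/q)^q\quad\Longrightarrow\quad V\le8q\log_2M.$$
To see it, put $s=V/q$. Then $2^s\le3sM^2\le4\cdot2^{s/2}M^2$, so $2^{s/2}\le M^4$. If $V<q$ the conclusion holds trivially.

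A class of Natarajan dimension $N$ induces at most $\sum_{i\le N}\binom ki\binom M2^i$ labelings on $k$ points (Haussler & Long, 1995). For $k\ge N$ this is at most $(3kM^2/N)^N$, which proves part 2.

The labels of a linear machine on $k$ points are determined by fewer than $kM^2$ bits $I((w_a-w_b)\cdot(1,x_i)>0)$ with $a<b$. These bits are given by homogeneous halfspaces in dimension $q=M(d+1)$. Sauer's lemma bounds the number of labelings by $(3kM^2/q)^q$ for $k\ge q$. This proves the upper bound in part 3.

For the lower bound, machines that use only two labels show that $V\ge d+1$. This suffices when $M<36$, so let $M\ge36$. Put $r=\lfloor(d+1)/2\rfloor$, and choose distinct unit vectors $a_1,\dots,a_M$ in the open positive quadrant of $\Re^2$. For $1\le l\le r$, let $\xi_{li}\in\Re^{d+1}$ have $a_i$ in coordinates $2l-1,2l$ and zeros elsewhere.

Given permutations $\tau_1,\dots,\tau_r$ of $\mathcal C$, place $a_i$ in coordinates $2l-1,2l$ of $w_{\tau_l(i)}$. The unique winner at $\xi_{li}$ is then $\tau_l(i)$. Every $\xi_{li}$ has positive coordinate sum. An invertible linear change of coordinates and positive rescalings therefore put all of them in the form $(1,x)$, without changing the attainable labelings. We obtain $(M!)^r\ge(M/3)^{rM}$ labelings on $rM$ points.

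A Hamming ball of radius $rM/4$ contains at most $2^{rM}M^{rM/4}$ labelings. Greedy selection gives at least $(M^{3/4}/6)^{rM}\ge M^{rM/4}$ machines, any two of which differ on more than a quarter of the points. Consider a probe made of a uniformly random one of these points and a uniformly random set. Any two selected machines answer it differently with probability greater than $1/8$. By the packing bound of Haussler (1995), a family separated in this way within a class of VC dimension $V$ has at most $\exp(cV)$ members. Hence $V\ge c\,rM\ln M$, and $r\ge d/2$. ♦

*Proof of Theorem 2.* Let $H$ be an equilateral triangle with support function $\chi(u)=\max_{x\in H}u\cdot x$, and let $K\ge5$ be odd. For $j$ modulo $K$, let $\Gamma_j$ be the open arc of unit vectors that starts at angle $2\pi j/K$ and has length $\pi(K-1)/K$. This length lies strictly between $2\pi/3$ and $\pi$. If $u',u''$ are the endpoints of the arc, define $q_j$ by $u'\cdot q_j=\chi(u')$ and $u''\cdot q_j=\chi(u'')$.

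We claim that a unit vector $u$ satisfies $u\cdot q_j>\chi(u)$ exactly when $u\in\Gamma_j$. If $u\in\Gamma_j$, then $u=au'+bu''$ with $a,b>0$. No vertex of $H$ maximizes both $u'$ and $u''$, so
$$u\cdot q_j=a\chi(u')+b\chi(u'')>\chi(u).$$
The set $\{u\in\Re^2:u\cdot q_j>\chi(u)\}$ is a convex cone that omits $0$, $u'$ and $u''$. It therefore contains no other directions, and the claim follows.

Place the loss vector $(1,1,0)$ at each vertex of $H$ and the loss vector $(0,0,1)$ at each $q_j$. The region where a machine outputs 3 is an intersection of two closed halfplanes, possibly degenerate, and every such intersection occurs.

If this region contains $H$, a halfplane with outer normal $u$ can exclude $q_j$ only when $u\in\Gamma_j$. Each $u$ lies in at most $(K-1)/2$ arcs, so the region contains some $q_j$. Thus every machine has loss 1 on at least one of the $K+3$ examples.

On the other hand, deleting $\Gamma_j$ leaves two runs of $(K-1)/2$ consecutive arcs, and the arcs of each run have a common point. The supporting halfplanes of $H$ with these two normals give a machine with zero loss on every example except $q_j$. So if $P_j$ is uniform on the $K+2$ examples other than $q_j$, then $e^*=0$.

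Draw $j$ uniformly and sample from $P_j$. Given the sample, $j$ is uniform on the set $\mathcal U$ of indices $i$ for which $q_i$ was not observed. The returned machine has error at least $1/(K+2)$ unless its only loss is at $q_j$. That exception has conditional probability at most $1/|\mathcal U|$.

Let $K$ be the least odd integer that is at least $2n/\ln n$. Then $|\mathcal U|-1$ has mean
$$(K-1)\Big(1-\frac1{K+2}\Big)^n\ge\frac{K-1}{\sqrt n}\to\infty .$$
Its variance is at most its mean, because the events that different points are unobserved are negatively correlated. By Chebyshev's inequality, $E[1/|\mathcal U|]\to0$. For large $n$ we also have $1/(K+2)\ge(\ln n)/(3n)$, so some $P_j$ has the required property. ♦

*Proof of Lemma 7.* The argument is a change of measure of the kind used in PAC-Bayesian bounds (Catoni, 2007). Put $\eta=\sqrt{D/(ke(p)+D)}$, and let $\varphi$ be the density of $U$. Its normalizing constant is at least $\int_0^1(\bar Y+\beta-Y(u))\,du=\beta$. Hence almost surely
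$$\ln\varphi(U)\le\varphi(U)\le\frac{\bar Y+\beta-Y(U)}\beta,\tag{8}$$
and the right side is positive.

Let $\Psi(u)=(1-\exp(-\eta))\,k\,e(h_u)-\eta Y(u)$. As in Lemma 2, $E\exp(\Psi(u))\le1$ for each fixed $u$. Therefore
$$E\big[\exp(\Psi(U))/\varphi(U)\big]\le\int_0^1E\exp(\Psi(u))\,du\le1.$$
Also, $\bar Y=\sum_ip(x_i)\cdot y_i$ is a sum of $k$ independent terms in $[0,1]$ with mean $e(p)$. By Markov's inequality and Lemma 2, with probability at least $1-3\exp(-D)$,
$$\Psi(U)\le\ln\varphi(U)+D,\qquad ke(p)\le3(\bar Y+D),\qquad\bar Y\le\exp(\eta)ke(p)+D/\eta .$$

The second inequality gives $\eta^{-2}\le4+3\bar Y\le\beta^2$. So (8) implies $\ln\varphi(U)\le\eta(\bar Y+\beta-Y(U))$. On substituting this into the first inequality, the terms in $Y(U)$ cancel and
$$ke(h_U)\le\exp(\eta)\big(\bar Y+\beta+D/\eta\big).$$
Now $\beta\le\eta(\bar Y+1)+1/\eta\le\eta\bar Y+2D/\eta$. The third inequality then gives
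$$ke(h_U)\le\exp(3\eta)\big(ke(p)+4D/\eta\big),$$
and (3) completes the proof. ♦

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. In *Proceedings of FOCS*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, *36*, 929–965.

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of COLT*.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., & Yehudayoff, A. (2022). A characterization of multiclass learnability. In *Proceedings of FOCS*.

Cannon, M., Fugate, M., Hush, D., & Scovel, C. (2003). Selecting a restoration technique to minimize OCR error. Technical Report LA-UR-01-6860, Los Alamos National Laboratory.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

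Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., & Zhang, Q. (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

Daniely, A., Sabato, S., & Shalev-Shwartz, S. (2012). Multiclass learning approaches: A theoretical comparison with implications. arXiv:1205.6432.

Devroye, L., & Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*, *28*, 1011–1018.

Dudley, R. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*, 899–929.

Gao, P., & Qian, J. (2026). A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, *17*(38), 1–15.

Hanneke, S., Larsen, K. G., & Zhivotovskiy, N. (2024). Revisiting agnostic PAC learning. In *Proceedings of FOCS*.

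Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, *69*, 217–232.

Haussler, D., & Long, P. (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, *71*, 219–240.

Larsen, K. G. (2023). Bagging is an optimal PAC learner. In *Proceedings of COLT*.

Li, X., Han, A., Jiang, J., & Gao, J. (2026). Optimistic rates for multiclass PAC learning. arXiv:2608.10869.

Li, Y., Long, P., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, *62*, 516–527.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of COLT*.

Mathiasen, M. E., Qian, J., & Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

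McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Pabbaraju, C. (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics.

van der Vaart, A., & Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
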